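\documentclass[letterpaper,twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}

\title{On a Direct Proof of the Optimal Backdoor Codes\\
for Collaborative Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ensemble can withstand backdoor attacks if its models are trained on
suitably chosen subsets of users. Qiao et al.\ determined how many models are
needed when up to $k$ of $k+r$ users attack and each model learns from at
least $r$ users. Detection takes $\binom{k+r}{k}$ models, and the optimal code
is unique and has a recursive construction. Correction takes the same number
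when $r>1$, and one more when $r=1$. Their proof uses a case analysis for the
lower bound and two inductions on block matrices for the construction. We
prove all of these statements from two observations: detection holds exactly
when every set of $r$ users has its own model, and correction follows once
every two users share a model. The same description shows that these codes
also identify the attackers without additional models.
\end{abstract}

\section{Introduction}

In collaborative learning, many users contribute to one training task, and the
server has little control over what they submit. A dishonest user can exploit
this to plant a backdoor, which makes the trained model return a chosen label
whenever a trigger is present. Subset aggregation limits the damage by training
several models, each on part of the data. The parts may be disjoint
\citep{levine} or sampled at random \citep{jia}, and the predictions are
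combined by voting. A vote needs most models to be clean, which forces the
parts to be small.

\citet{qiao} showed that much larger parts are possible if all backdoored
models respond to the trigger in the same way. They describe the choice of
subsets by a binary code. Their main result, Theorems~3 and~5 of their paper,
determines the optimal detection and correction codes for the smallest feasible
number of users. Their proof, which is the only one we know of, treats the
optimal code as a recursively built block matrix. One induction tracks its
size, row weight and Boolean column sums. A second induction tracks pairs of
such sums, with three cases according to which sums involve the first column.
The lower bound takes another three cases.

In this work, we characterize \emph{all} detection codes with these parameters
before constructing any of them: they are the codes that have every $r$-set of
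users as a row. The lower bound, its attainment and uniqueness are then a
single fact. Correction is checked on a pair of users, in place of a pair of
coalitions, and holds because two points lie in a common $r$-set when $r>1$.
No property of the code has to be carried through the recursion, which only
lists the rows in order. The complete proof is Section~\ref{sec:minimal}, and
it uses no outside result.

\section{Problem Formulation}

\subsection{Code Matrices as Families of Sets}

We use the framework of \citet{qiao}. There are $m\ge1$ models and a set
$[n]=\{1,\dots,n\}$ of users. A \emph{code} is an $m\times n$ binary matrix $H$,
where $H_{ij}=1$ means that user $j$ helps to train model $i$. We identify each
row with the set of users at which it has a 1. Rows may repeat. The code has
\emph{row weight} $r$ if every row contains at least $r$ users.

For $S\subseteq[n]$, let $H(S)$ be the Boolean sum (entrywise OR) of the columns
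indexed by $S$. Thus
\[
H(S)\text{ has a 1 in row }R
\iff R\cap S\ne\emptyset .
\]
We call $H(S)$ a \emph{$\bar k$-sum} if $1\le|S|\le k$. Throughout, $k$ and $r$
are positive integers and $\one$ is the all-ones column.

\subsection{Defense Objectives}

Suppose that the users in $S$ attack. On a triggered input, the models whose
rows meet $S$ return the attack target and the others return the true label.
The defender does not know which label is which, and so observes $H(S)$ only up
to complementation. This motivates the backdoor detection, correction and
tracking codes of \citet{qiao}.

\begin{definition}
Let $H$ have $n$ columns and row weight $r$.
\textbf{(1)} It is a BDC$(k,r,n)$ code if every column contains a 1 and every
$\bar k$-sum contains a 0.
\textbf{(2)} It is a BCC$(k,r,n)$ code if, in addition, no two $\bar k$-sums are
complementary, that is, have XOR equal to $\one$.
\textbf{(3)} It is a BTC$(k,r,n)$ code if, in addition to both, different sets
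of users give different $\bar k$-sums.
\end{definition}

All three require $n\ge k+r$. Otherwise any $\min(k,n)$ users leave out fewer
than $r$ others, and so meet every row. Codes with $n=k+r$ are called
\emph{minimal}.

\section{A Toy Example: Two Attackers Among Four Users}

Take $k=r=2$ and $n=4$. If users 1 and 2 attack, the only admissible clean
training set is $\{3,4\}$, so it must be a row. The same applies to every pair,
and the code must contain the six rows
\[
\left[\begin{array}{c|ccc}
1&1&0&0\\
1&0&1&0\\
1&0&0&1\\ \hline
0&1&1&0\\
0&1&0&1\\
0&0&1&1
\end{array}\right].
\]
These rows suffice for detection, since two attackers always leave a clean
pair. They also suffice for correction. Given two coalitions, some pair meets
both, so the two sums agree in that row. The block structure marked above comes
from sorting the rows and plays no part in either argument.

\section{Defending Any Number of Attackers}

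\subsection{Minimal Detection and Correction Codes}
\label{sec:minimal}

We first describe every minimal detection code, whatever its number of rows.

\begin{lemma}\label{lem:all}
A matrix with $k+r$ columns and row weight $r$ is BDC$(k,r,k+r)$ if and only if
every $r$-set of users is one of its rows.
\end{lemma}

\begin{proof}
In a detection code, the sum of the $k$ columns outside an $r$-set $R$ has a 0
in some row. That row is contained in $R$ and has at least $r$ elements, so it
equals $R$. Conversely, every user belongs to some $r$-set, and every set of at
most $k$ users misses some $r$-set. If all $r$-sets are rows, then each column
therefore has a 1 and each $\bar k$-sum has a 0.
\end{proof}

This gives the detection half of the main result.

\begin{theorem}[\citealp{qiao}]\label{thm:bdc}
Every BDC$(k,r,k+r)$ code has at least $\binom{k+r}{k}$ rows. Up to the order of
its rows, exactly one such code attains this bound. It is the matrix
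$\HH^{(k,r)}$ given by $\HH^{(k,1)}=I_{k+1}$ and, for $r>1$,
\begin{equation}\label{eq:rec}
\HH^{(k,r)}=
\begin{bmatrix}
\one & \HH^{(k,r-1)}\\
\mathbf{0} & \HH^{(k-1,r)}
\end{bmatrix},
\end{equation}
where $\HH^{(0,r)}$ denotes a single row of $r$ ones.
\end{theorem}

\begin{proof}
There are $\binom{k+r}{k}$ sets of $r$ users. By Lemma~\ref{lem:all}, a code must
contain all of them and needs no other row. This proves the bound, its
attainment and uniqueness.

Write these rows, the words with $k$ zeros and $r$ ones, in decreasing
lexicographic order. For $r=1$ the list is $I_{k+1}$. For $r>1$, separating the
words that begin with 1 from those that begin with 0 gives~\eqref{eq:rec}.
\end{proof}

To pass from detection to correction, it is enough to look at two users at a
time.

\begin{lemma}\label{lem:pair}
A BDC$(k,r,n)$ code in which every two users lie in a common row is
BCC$(k,r,n)$.
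\end{lemma}

\begin{proof}
Given $\bar k$-sums $H(S)$ and $H(T)$, choose $s\in S$ and $t\in T$, possibly
equal. Both sums have a 1 in a row containing $s$ and $t$, so they are not
complementary.
\end{proof}

The correction half of the main result follows.

\begin{theorem}[\citealp{qiao}]\label{thm:bcc}
For $r>1$, the BCC$(k,r,k+r)$ codes are exactly the BDC$(k,r,k+r)$ codes, so
their least number of rows is $\binom{k+r}{k}$. The least number of rows of a
BCC$(k,1,k+1)$ code is $k+2$.
\end{theorem}

\begin{proof}
Let $r>1$. Any two users lie in an $r$-set, which is a row of every detection
code by Lemma~\ref{lem:all}. Hence Lemma~\ref{lem:pair} applies, and
Theorem~\ref{thm:bdc} gives the number of rows.

Let $r=1$. By Theorem~\ref{thm:bdc}, the only candidate with fewer than $k+2$
rows is $I_{k+1}$, up to row order. It fails, because its first column is
complementary to the sum of the other $k$. Appending a row of ones to $I_{k+1}$
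gives a code with $k+2$ rows, which is BDC by Lemma~\ref{lem:all} and BCC by
Lemma~\ref{lem:pair}.
\end{proof}

This completes the proof of the main result. The remaining statements are
consequences of it and of the two lemmas.

\subsection{Correction Codes for More Users}

\citet{qiao} reach larger $n$ by duplicating columns. We include their
construction for completeness, with the columns repeated cyclically.

\begin{corollary}
Let $n\ge k+r$, $p=\lfloor (n-r)/k\rfloor$ and $r_0=\lceil r/p\rceil$. Repeating
the columns of a BCC$(k,r_0,k+r_0)$ code cyclically until there are $n$ of them
gives a BCC$(k,r,n)$ code.
\end{corollary}

\begin{proof}
Repetition creates no new column and no new $\bar k$-sum, so only the row weight
needs checking. If $n\ge p(k+r_0)$, each original column is used at least $p$
times, and each row has at least $pr_0\ge r$ ones. Otherwise each is used at
most $p$ times, and each row has at most $pk\le n-r$ zeros.
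\end{proof}

\subsection{Minimal Tracking Codes}

For tracking, \citet{qiao} stack a correction code on a separable matrix. When
$n=k+r$, the second matrix can be omitted.

\begin{corollary}
Every BCC$(k,r,k+r)$ code is BTC$(k,r,k+r)$. Hence the optimal row counts in
Theorem~\ref{thm:bcc} also hold for tracking.
\end{corollary}

\begin{proof}
Let $S\ne T$ have at most $k$ elements each, say with $t\in T\setminus S$. At
least $r$ users lie outside $S$, so some $r$-set contains $t$ and misses $S$. By
Lemma~\ref{lem:all} it is a row, and $H(S)$ and $H(T)$ differ there.
\end{proof}

\section{Decoding Algorithm}

The proof also gives an explicit decoder. Let $H$ be a minimal detection code
in which every two users share a row, such as either optimal code in the proof
of Theorem~\ref{thm:bcc}. Call a user \emph{unanimous} if all models trained on
that user's data return the same label. If the whole ensemble agrees, return
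its label and report no attack. Otherwise, report the unanimous users as the
attackers and return the label that their models did not output.

To see that this is correct, consider an attack by a set $S$ with
$1\le|S|\le k$ and a target different from the true label. Every model
containing an attacker returns the target, so attackers are unanimous. An
honest user lies in an $r$-set missing $S$, whose model returns the true label.
That user also shares a model with an attacker, and so is not unanimous. Since
honest users exist, both labels occur and the attack is noticed.

The rule takes $O(mn)$ time. Like the theorems above, it concerns noiseless
predictions. It does not replace the probabilistic decoder that \citet{qiao}
use when clean models make mistakes.

\section{Related Works}

\subsection{Provable Backdoor Defenses}

The closest work is \citet{qiao}, to whom the definitions,
Theorems~\ref{thm:bdc} and~\ref{thm:bcc}, and the duplication construction are
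due. Two ingredients of our proof also originate there. The first case of their
lower bound examines the columns outside a missing row, as does the forward
direction of Lemma~\ref{lem:all}. Their observation that a row of ones gives
correction is a special case of Lemma~\ref{lem:pair}. They also note, when
proving uniqueness, that the optimal code lists all words of weight $r$, but
they establish detection and correction from the recursion. Our contribution is
to use that description as an equivalence and to combine it with the pair
condition. This removes both inductions and the reductions in the lower bound.

Ensembles indexed by all subsets of clients of a fixed size are studied by
\citet{cao}, who certify a majority vote. \citet{fedgt} use group testing to
identify malicious clients under secure aggregation.

\subsection{Covering Designs and Group Testing}

The combinatorics behind detection is classical. The complements of the rows of
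a detection code have size at most $n-r$ and cover all $k$-sets, as the blocks of
a covering design do. In this language, $\binom{k+r}{k}$ is the trivial covering
number $C(k+r,k,k)$. The recursion~\eqref{eq:rec} is Pascal's rule, and both it
and point duplication are among the standard covering constructions listed by
\citet[Section~6.1]{gordon}.

Lemma~\ref{lem:all} can also be read as saying that a minimal detection code
shows every pattern of weight $r$ on its $k+r$ columns, which is the defining
property of a cover-free family \citep[see][]{bshouty}. The tracking corollary
uses the standard argument that a disjunct matrix is separable. Our decoder
adapts the usual elimination rule for superimposed codes \citep{kautz} to
outcomes known only up to complementation.

\section{Conclusion}

With $k+r$ users, detecting $k$ attackers forces every $r$-set of users to have
its own model, and these models suffice. They also correct and track the attack
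when $r>1$, because every two users then share a model. When $r=1$, one further
model trained on all users is necessary and sufficient. These facts give the
optimal sizes, the uniqueness and the recursive construction of \citet{qiao}
for all $k,r\ge1$.

\end{document}
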